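# A Short Proof of the $n^{-1/2}$ Rate for Conditional Monte Carlo Quantile Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional Monte Carlo estimator of a quantile sensitivity is a ratio of two sample averages, both evaluated at a quantile estimated from the same sample. Fu, Hong, and Hu (*Management Sci.* **55** 2019–2027) proved that its error is $O_p(n^{-1/2})$ under moment and smoothness conditions, using separate expansions of a bias and a covariance. We give a short, elementary proof that conditions on the sample quantile instead. Within their framework of i.i.d. replications and a positive density at the quantile, the proof needs only square-integrable Lipschitz constants and differentiability of two mean functions at the quantile. These conditions follow from the original hypotheses, so the theorem is obtained in full. The same argument proves their consistency theorem.

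*Key words:* quantile sensitivity; conditional Monte Carlo; order statistics; rate of convergence

## 1. Introduction

Quantiles are used to set capital reserves and service levels, and tuning a simulated system against such a target calls for the derivative of a quantile with respect to a model parameter. Hong (2009) estimated this derivative by batching, and Liu and Hong (2009) by kernel smoothing, both at rates slower than $n^{-1/2}$. Fu et al. (2009) reached the rate $n^{-1/2}$ with a conditional Monte Carlo estimator. Its analysis is delicate because it averages random functions at a sample quantile that depends on every term of the average. Following Hong and Liu (2009), they remove one observation from the sample to study the bias and two to study the covariance. They then combine Taylor expansions of ten auxiliary functions with asymptotic expansions for the moments of order statistics.

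In this paper, we replace that analysis by one conditional second-moment calculation. Given the sample quantile, the replications below it are independent and identically distributed (i.i.d.), and so are those above it. We deduce that, for continuous output and random functions with a square-integrable bound, the average at the sample quantile is within $O_p(n^{-1/2})$ of the mean function at the same point. This step requires no smoothness. The rate theorem then follows from one derivative of each mean function and a positive density at the quantile. The tools are Fubini's theorem, Chebyshev's inequality, and two moments of the beta distribution.

The closest later work is that of Peng et al. (2017), who established strong consistency and a central limit theorem for this estimator, and Glynn et al. (2020), who gave central limit theorems for estimated functions at estimated points. That approach controls the sample average uniformly near the true quantile; van der Vaart and Wellner (2007) describe the general method. It gives stronger conclusions, but the hypotheses of Fu et al. (2009) do not imply uniform control, as an example in §3 shows. Jiang and Fu (2015) simplified the analysis of a different class of estimators, those of Hong (2009).

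The conditional independence that we use is classical. See David and Nagaraja (2003) for real observations and Kaufmann and Reiss (1992) for general observations ranked by a real function. Stigler (1973) used it to analyze the trimmed mean. The division of the sample into terms below, at, and above the sample quantile is taken from Fu et al. (2009). Our contribution is the finite-sample inequality obtained by combining these ideas, and the resulting proof.

We recall the setting in §2, state the results in §3, and apply them to a credit risk example in §4. The appendix contains the complete convergence proofs, which do not depend on either example.

## 2. The Ratio Form of $q'_\alpha(\theta)$

Let $L=L(\theta)$ have a continuous distribution function $F(\cdot;\theta)$, where $\theta$ lies in an open subset of $\Re$. Fix $0<\alpha<1$, and let $q_\alpha(\theta)$ be the $\alpha$-quantile, so that $F(q_\alpha(\theta);\theta)=\alpha$. Conditioning on suitable random variables $X_1(\theta)$ and $X_2(\theta)$ gives two representations

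$$F(t;\theta)=\mathrm E[G_j(t,X_j(\theta),\theta)],\qquad j=1,2.$$

We work at a fixed $\theta$, under the assumptions of Theorem 1 of Fu et al. (2009).

**Assumption 1.** *The functions $F$ and $q_\alpha$ are differentiable, and $\partial_tF(q_\alpha(\theta);\theta)>0$. For each $t$, the derivatives*

$$Y(t)=\partial_\theta\,[G_1(t,X_1(\theta),\theta)],\qquad Z(t)=\partial_tG_2(t,X_2(\theta),\theta)$$

*exist with probability 1. There are random variables $K_1,K_2$ with finite means such that, for all $t$ and all sufficiently small increments,*

$$|G_1(t,X_1(\theta+\Delta\theta),\theta+\Delta\theta)-G_1(t,X_1(\theta),\theta)|\le K_1|\Delta\theta|,$$

$$|G_2(t+\Delta t,X_2(\theta),\theta)-G_2(t,X_2(\theta),\theta)|\le K_2|\Delta t|.$$

Random functions are understood to be jointly measurable in $t$ and the sample point. We set $Y(t)$ or $Z(t)$ to zero where the derivative does not exist. Thus

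$$|Y(t)|\le K_1,\qquad |Z(t)|\le K_2\qquad\text{for all }t.\tag{1}$$

Write $y(t)=\mathrm E[Y(t)]$ and $z(t)=\mathrm E[Z(t)]$, and abbreviate $q_\alpha(\theta)$ to $q_\alpha$.

**Theorem 1 (Fu et al. 2009).** *Under Assumption 1, $z(q_\alpha)>0$ and*

$$q'_\alpha(\theta)=-y(q_\alpha)/z(q_\alpha).\tag{2}$$

**Proof.** The difference quotients of $G_1$ and $G_2$ are dominated by $K_1$ and $K_2$, so $y=\partial_\theta F$ and $z=\partial_tF$. The chain rule applied to $F(q_\alpha(\theta);\theta)=\alpha$ gives $z(q_\alpha)q'_\alpha(\theta)+y(q_\alpha)=0$. □

**Remark 1.** Assumption 1 spells out two conventions of the original paper. The density at $q_\alpha$ must be positive because it is the denominator of (2). The variables $K_j$ do not depend on $t$, and (1) is used in this form in Equations (15) and (19) there.

## 3. Convergence of the Estimator of $q'_\alpha(\theta)$

Let $(L_i,Y_i(\cdot),Z_i(\cdot))$, $i=1,\ldots,n$, be i.i.d. copies of $(L,Y(\cdot),Z(\cdot))$. The dependence within a replication is arbitrary. Write $L_{k:n}$ for the $k$th smallest $L_i$, and $\bar Y(t)$ and $\bar Z(t)$ for the sample means of the $Y_i(t)$ and $Z_i(t)$. The estimator is

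$$\hat q'_\alpha(\theta)=-\bar Y(\hat q_\alpha)/\bar Z(\hat q_\alpha),\qquad \hat q_\alpha=L_{\lceil n\alpha\rceil:n},$$

with value zero if the denominator vanishes. The following two theorems are proved in the appendix.

**Theorem 2.** *If Assumption 1 holds and $y$ and $z$ are continuous at $q_\alpha$, then $\hat q'_\alpha(\theta)\to q'_\alpha(\theta)$ in probability.*

For the main result, recall that $\xi_n=O_p(a_n)$ means $\lim_{M\to\infty}\limsup_{n}\Pr\{|\xi_n|>Ma_n\}=0$.

**Theorem 3.** *If Assumption 1 holds, $\mathrm E(K_1^2)$ and $\mathrm E(K_2^2)$ are finite, and $y$ and $z$ are differentiable at $q_\alpha$, then*

$$\hat q'_\alpha(\theta)-q'_\alpha(\theta)=O_p(n^{-1/2}).$$

**Remark 2.** These statements contain Theorems 2 and 3 of Fu et al. (2009). The hypotheses there concern the functions

$$\begin{aligned}
u_1(t)&=\mathrm E[Y_1(t)1\{L_1<t\}],\\
u_2(t)&=\mathrm E[Y_1(t)1\{L_1>t\}],\\
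u_3(t)&=\mathrm E[Y_1(L_1)1\{L_1<t\}],\\
u_4(t)&=\mathrm E[Y_1(L_1)Y_2(L_1)1\{L_2<L_1<t\}],\\
u_5(t)&=\mathrm E[Y_1(L_1)Y_2(L_1)1\{L_1<\min(L_2,t)\}],
\end{aligned}$$

and their analogues $v_1,\ldots,v_5$ for $Z$. Their rate theorem assumes $\mathrm E(K_j^2)<\infty$, a density that is positive and continuously differentiable at $q_\alpha$, and two bounded derivatives of all ten functions. Their consistency theorem assumes $\mathrm E(K_j^{2+\delta})<\infty$ for some $\delta>0$ and continuity of $u_i$ and $v_i$ at $q_\alpha$ for $i\le3$. Because $L$ has no atoms,

$$y=u_1+u_2,\qquad z=v_1+v_2,$$

so in each case their hypotheses imply ours.

One might hope to prove these theorems by showing that $\bar Y\to y$ uniformly near $q_\alpha$. This can fail even under all the original hypotheses. Let $X=(\epsilon_2,\epsilon_3,\ldots)$ consist of independent fair signs, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $b_m(t)=\sin^2(2^m\pi t)\,1\{2^{-m}\le t\le2^{1-m}\}$ and

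$$G_1=G_2=\Phi\Big(t+\sum_{m\ge2}\epsilon_m4^{-m}\sin(4^m\theta)\,b_m(t)\Big).$$

At most one term of the sum is nonzero at any $t$. In absolute value, the sum is at most $t^2$, its $t$-derivative is at most $\pi/4$, and its $\theta$-derivative is at most 1. The formula therefore defines a conditional distribution function of $L$ given $X$. The median is zero for every $\theta$, and Assumption 1 holds for $\alpha=1/2$ with constant $K_j$.

At $\theta=0$, the output $L$ is standard normal and independent of $X$, while $Z(t)=\phi(t)$ and $Y(t)=\phi(t)\sum_m\epsilon_mb_m(t)$. Every $u_i$ vanishes, and every $v_i$ has two bounded derivatives. For each $n$, however, there are almost surely infinitely many $m$ for which all $n$ replications have $\epsilon_m=1$. Evaluating at the peaks of these $b_m$ gives

$$\sup_{|t|<\delta}|\bar Y(t)-y(t)|\ge\phi(0)\qquad\text{for every }n\text{ and every }\delta>0.$$

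## 4. Application to Portfolio Credit Risk

Fu et al. (2009, §4.3) observed the $n^{-1/2}$ rate numerically for a portfolio of two obligors, but left the hypotheses of their rate theorem unverified. The weaker conditions can be checked by hand. The loss is

$$L=\sum_{i=1}^2l_i\,1\{0.6\,\zeta+0.8\,\eta_i<-2W\},$$

where $\zeta\sim N(0,1)$, $\eta_i\sim N(\theta_i,1)$, $W$ is exponential with rate $\theta$, and $l_i$ is uniform on $[0,1]$, all independently. The sensitivities are taken with respect to $\theta_1$ and $\theta$, at $\theta_1=\theta_2=0$, $\theta=1/0.3$, and $\alpha=0.95$.

Let $p$ be the probability that both obligors default. Given $(\zeta,W)$, the defaults are independent and equally likely. Jensen's inequality given $W$, together with $\phi\le0.4$, yields

$$p\ge\mathrm E[\Phi(-2W)^2]\ge\mathrm E\big[\{(0.5-0.8W)^+\}^2\big]=0.1252-0.1152\,e^{-25/12}>0.1.$$

Since $F(t)=1-p(2-t)^2/2$ on $[1,2]$, it follows that $1<q_\alpha<2$.

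The functions $Y$ and $Z$ are the integrands in Equations (10), (11), and (13) of that paper. They are bounded by constants, because each term is a product of probabilities or indicators with a normal density, a uniform density, or $we^{-\theta w}1\{w>0\}$. On $(1,2)$ their means are the partial derivatives of $F$:

$$y(t)=-p'(2-t)^2/2,\qquad z(t)=p(2-t)>0,$$

where $p'$ is the derivative of $p$ in the chosen parameter. Both are polynomials, and (2) holds.

The loss has an atom at zero, which we remove by replacing each zero loss with an independent uniform variable on $(-1,0)$, keeping $Y$ and $Z$ as they are. This makes $F$ continuous and leaves it unchanged on $(0,\infty)$. The estimator is unchanged whenever $\hat q_\alpha>0$, an event whose probability tends to 1. The appendix uses Assumption 1 only through (1), (2), the continuity of $F$, and $F'(q_\alpha)=z(q_\alpha)>0$. Both sensitivity estimators therefore have error $O_p(n^{-1/2})$.

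## 5. Concluding Remarks

Conditioning on the sample quantile restores independence on each side of it, so there is no covariance to expand. Smoothness is needed only to pass from $y(\hat q_\alpha)$ and $z(\hat q_\alpha)$ to their values at $q_\alpha$. We do not derive the $O(n^{-1})$ bias bounds that serve as an intermediate step in the original proof, because the theorem does not require them. Lemma 1 below makes no use of how the random functions were constructed, so it also applies to other derivative estimators with a square-integrable bound.

## Appendix

Write $F(t)=F(t;\theta)$, $q=q_\alpha$, $\hat q=\hat q_\alpha$, and $\|\xi\|=(\mathrm E\,\xi^2)^{1/2}$. Both theorems rest on the following inequality.

**Lemma 1.** *Let $(L_i,R_i(\cdot),B_i)$, $i=1,\ldots,n$, be i.i.d. copies of $(L,R(\cdot),B)$. Suppose that $L$ has a continuous distribution function $F$, that $|R(t)|\le B$ for all $t$, and that $\|B\|<\infty$. Let $r(t)=\mathrm E[R(t)]$. Then, for $1\le k\le n$ and $T=L_{k:n}$,*

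$$\Big\|\frac1n\sum_{i=1}^nR_i(T)-r(T)\Big\|\le\frac{4\|B\|}{\sqrt n}.$$

**Proof.** Split $\sum_iR_i(T)=S_-+S_0+S_+$ according to whether $L_i<T$, $L_i=T$, or $L_i>T$. Likewise split $r=r_-+r_+$, where

$$r_-(t)=\mathrm E[R(t)1\{L<t\}],\qquad r_+(t)=\mathrm E[R(t)1\{L>t\}].$$

Almost surely there are no ties and $0<F(T)<1$. In particular, $S_0$ has a single term, so $S_0^2\le\sum_iB_i^2$ and $\|S_0\|\le\sqrt n\,\|B\|$.

Given $T=t$, the variable $S_-$ is distributed as a sum $S^{(t)}$ of $k-1$ independent draws from the law of $R(t)$ given $L<t$. To check this, specify which replication has rank $k$ and which $k-1$ replications lie below it. Once the output of the former is fixed at $t$, this event constrains each of the other replications separately. Summing over the choices, Fubini's theorem gives, for every Borel function $g\ge0$,

$$\mathrm E[g(T,S_-)]=n\binom{n-1}{k-1}\int\mathrm E[g(t,S^{(t)})]\,F(t)^{k-1}(1-F(t))^{n-k}\,dF(t),$$

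which is the claim.

Put $u=F(t)$. Each term of $S^{(t)}$ has mean $\mu=r_-(t)/u$ and second moment at most $\|B\|^2/u$. This bounds both $\mu^2$ and the variance $\sigma^2$ of the term. Hence

$$\begin{aligned}
\mathrm E\big[(S_--nr_-(T))^2\mid T=t\big]&=(k-1)\sigma^2+(k-1-nu)^2\mu^2\\
&\le\|B\|^2\Big[\frac{k(k-1)}{u}-2n(k-1)+n^2u\Big].
\end{aligned}\tag{3}$$

The variable $U=F(T)$ is the $k$th smallest of $n$ independent uniforms, so it has the $\mathrm{Beta}(k,n-k+1)$ distribution. Thus $\mathrm E(U)=k/(n+1)\le k/n$, and $\mathrm E[(k-1)/U]$ equals $n$ if $k\ge2$ and zero if $k=1$. Taking expectations in (3),

$$\|S_--nr_-(T)\|^2\le\|B\|^2\,[\,nk-2n(k-1)+nk\,]=2n\|B\|^2.$$

Replacing $L$, $R(t)$, and $k$ by $-L$, $R(-t)$, and $n+1-k$ gives the same bound for $S_+-nr_+(T)$. The triangle inequality finishes the proof, because $1+2\sqrt2<4$. □

We also use the textbook fact (Serfling 1980) that

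$$\hat q-q=O_p(n^{-1/2}).\tag{4}$$

For completeness, let $f=F'(q)>0$, and let $F_n$ be the empirical distribution function of the $L_i$. If $|\hat q-q|>\varepsilon$, then $F_n(q+\varepsilon)<\alpha$ or $F_n(q-\varepsilon)\ge\alpha$. For all sufficiently small $\varepsilon>0$, this forces $|F_n-F|\ge f\varepsilon/2$ at one of the points $q\pm\varepsilon$. Since $\mathrm{Var}[F_n(t)]\le1/(4n)$, Chebyshev's inequality gives $\Pr\{|\hat q-q|>\varepsilon\}\le2/(nf^2\varepsilon^2)$. Taking $\varepsilon=M/\sqrt n$ proves (4).

### A.1. Proof of Theorem 2

Apply Lemma 1 with $k=\lceil n\alpha\rceil$, $R(t)=Y(t)1\{K_1\le c\}$, and $B=c$. By (1), the discarded part of $Y(t)$ is bounded by $K_1 1\{K_1>c\}$ for all $t$. Therefore

$$\mathrm E|\bar Y(\hat q)-y(\hat q)|\le4c/\sqrt n+2\,\mathrm E[K_1 1\{K_1>c\}].$$

Letting $n\to\infty$ and then $c\to\infty$ shows that the left side tends to zero. By (4) and the continuity of $y$ at $q$, we obtain $\bar Y(\hat q)\to y(q)$ in probability. In the same way, $\bar Z(\hat q)\to z(q)>0$ in probability. The theorem follows from (2). □

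### A.2. Proof of Theorem 3

Write

$$\bar Y(\hat q)-y(q)=[\bar Y(\hat q)-y(\hat q)]+[y(\hat q)-y(q)].$$

The first bracket is $O_p(n^{-1/2})$ by Lemma 1 with $R=Y$ and $B=K_1$. The second is $O_p(n^{-1/2})$ by (4), because differentiability at $q$ gives $|y(t)-y(q)|\le C|t-q|$ for some constant $C$ and all $t$ near $q$. In the same way, $\bar Z(\hat q)-z(q)=O_p(n^{-1/2})$.

Since $z(q)>0$, the map $(a,b)\mapsto-a/b$ is Lipschitz in a neighborhood of $(y(q),z(q))$. The pair $(\bar Y(\hat q),\bar Z(\hat q))$ lies in that neighborhood with probability tending to 1. By (2), $\hat q'_\alpha(\theta)-q'_\alpha(\theta)=O_p(n^{-1/2})$. □
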